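# Random rankings and the adaptive zero-error capacity with noisy feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect feedback, a discrete memoryless channel (DMC) that has a disprover, an output that some input cannot produce, supports variable-length zero-error communication at its Shannon capacity. For such channels with a noisy feedback link, we prove single-letter lower and upper bounds on the zero-error capacity, counting time up to the receiver's decision. The lower bound measures how well a random ranking of the inputs can imitate the channel's posterior.

The bounds meet if the forward channel has at most three inputs, or has banded support, or has at most two inputs per output and a planar confusability graph. For this the feedback link must have product form (for example, binary input or no zero transitions), and its mutual information at a suitable input distribution must exceed the forward noise entropy. For two binary-input links, positive feedback capacity suffices.

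We also show that every feedback link of positive capacity, even a binary symmetric channel, lifts some forward channel from an arbitrarily small zero-undetected-error capacity to nearly its Shannon capacity, which can be arbitrarily large.

## I. Introduction

Shannon showed that a fixed-length code can avoid errors altogether only if the channel has two inputs with no common output [2]. Variable-length codes with perfect feedback need much less. By results of Burnashev [3] and Massey [4], one disprover makes every rate below the Shannon capacity $C$ achievable with zero error.

Without feedback, the corresponding quantity is Forney's zero-undetected-error capacity $C_{0u}$ [5], for which the decoder may erase but never err. It has multi-letter expressions [6]–[8] and tends to a Sperner capacity at low noise [7], [8]. Csiszár and Narayan [6] showed that $C_{0u}=C$ when the channel law factorizes on its support.

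Asadi and Devroye [1] asked what remains when the feedback is itself noisy. If both links have disprovers, they proved that the adaptive zero-error capacity satisfies $C_{0u}\le C_{0fa}^{noisy}\le C$, which settles the factorizing channels. Achievable rates between the two ends appear in [9]. Related problems are treated in [10], where a channel state is hidden from the transmitter, and in [11], where feedback replaces forward rate in zero-error source coding. We know of no earlier converse below $C$ in the setting of [1], and of no pair of links for which the capacity was evaluated strictly between the two ends.

**Contribution.** Let $W$ be the forward channel, assumed to have a disprover, and let $V$ be the backward channel. Rank the inputs of $W$ at random, and let $\rho(x,y)$ be the probability that $x$ comes first among the inputs that can produce $y$. Let $\Gamma(P,W)$ be the largest value of $\mathbb E\log[\rho(X,Y)/P(X)]$ over all laws of the ranking. Our main result, Theorem 3, is

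$$
C_{0fa}^{noisy}=\max_P\ \min\{\,I(P,W),\ \Gamma(P,W)+C_{0u}(V)\,\}. \tag{1}
$$

It holds for the three families of forward channels named in the abstract, when $V$ has product form and meets a rate condition. It follows from a general coding theorem (Theorem 1) and a converse valid for every pair of links (Theorem 2).

Within these families, a sufficiently fast feedback link without a disprover attains $C$ exactly when the posterior of some capacity-achieving input comes from a random ranking. In the language of choice theory, the factorization in [1], [6] is Luce's model [12], and the exact condition is the wider random utility model of Block and Marschak [13].

Theorem 4 shows that the gap between $C_{0u}$ and $C_{0fa}^{noisy}$ is unbounded for every fixed $V$ of positive capacity.

Several tools are borrowed. Rank bounds for zero-error problems are due to Haemers [15] and, for digraphs, Calderbank et al. [16]. Acyclic sets were connected to $C_{0u}$ in [8]. The duality step in our converse follows the theory of entropy of convex corners [17]. Block Markov coding, backward decoding, and the covering and packing lemmas are standard [18].

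## II. Definitions

Logarithms are binary, $h$ is the binary entropy function, and bold letters denote sequences of length $n$.

**Channels.** The forward DMC $W:\mathcal X\to\mathcal Y$ and the backward DMC $V:\mathcal U\to\mathcal Z$ have finite alphabets and independent noise. Each is used once per time slot. Every output is assumed reachable. The *list* of an output is
$$L(y)=\{x:W(y|x)>0\},\qquad L(\mathbf y)=\textstyle\prod_i L(y_i).$$
Thus $y$ is a disprover if $L(y)\ne\mathcal X$. Let $\mathcal E=\{(x,y):x\in L(y)\}$. We use the same notions for $V$. Input distributions of $W$ and $V$ are written $P$ and $P'$, with $(X,Y)\sim P\times W$ and $(U,Z)\sim P'\times V$.

**Zero-undetected-error capacity $C_{0u}$.** For a block code without feedback, the decoder erases unless exactly one message has its codeword in $L(\mathbf y)$. The supremum of rates with vanishing erasure probability is $C_{0u}(W)$. It is positive if and only if $W$ has a disprover [5], [8].

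**Adaptive zero-error capacity $C_{0fa}^{noisy}$.** A message $M$ is uniform on a finite set $\mathcal M$. The terminals send
$$X_i=f_i(M,Z^{i-1}),\qquad U_i=g_i(Y^{i-1}).$$
Silence, if allowed, is a letter of $\mathcal U$. The receiver stops at a stopping time $N$ of $(Y_i)$, with $\mathbb EN<\infty$, and must output $M$ with probability one. The capacity is the supremum of $\log|\mathcal M|/\mathbb EN$.

For achievability it suffices to construct fixed-length interactive protocols that output either $M$ or an erasure, with vanishing average erasure probability. One then discards the worse half of the messages and repeats the protocol until it succeeds.

In [1], time is counted until the transmitter may begin its next message. Our converse also bounds that capacity. If $V$ has a disprover, the acknowledgment and state-bit scheme of [1, Theorem 2] applies unchanged to our fixed-length protocols, so all our results hold under either convention. If $V$ has no disprover, they refer to the receiver's stopping time.

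**Ranking rules.** For a ranking $\succ$ of $\mathcal X$, let $\rho_\succ(x,y)$ equal $1$ if $x$ is the top element of $L(y)$ and $0$ otherwise. Let $\mathcal R(W)\subset\mathbb R^{\mathcal E}$ be the convex hull of these vectors, and put
$$
\Gamma(P,W)=\max_{\rho\in\mathcal R(W)}\mathbb E\log\frac{\rho(X,Y)}{P(X)} .
$$
By Gibbs' inequality $\Gamma(P,W)\le I(P,W)$. Equality holds exactly when the posterior $P_{X|Y}$ agrees with a member of $\mathcal R(W)$ on all outputs of positive probability.

A positive weight vector $t$ on $\mathcal X$ gives the *Luce rule*
$$\rho_t(x,y)=\frac{t(x)}{\sum_{x'\in L(y)}t(x')}.$$
It lies in $\mathcal R(W)$: rank the inputs by independent exponential clocks of rates $t(x)$. For $s\ge0$ define
$$
\Gamma_s(P,W)=\sup\big\{H(X)-I(T;X,Y)+\mathbb E\log\rho_T(X,Y)\big\}. \tag{2}
$$
The supremum is over finitely valued random weight vectors $T$, jointly distributed with $(X,Y)$, such that $I(T;Y|X)\le s$.

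Finally, let $\sigma(W)=\max_xH(W(\cdot|x))$ if $|\mathcal X|\ge3$, and $\sigma(W)=0$ otherwise.

**Rank constraints.** Draw an arc $(x,y)\to(x',y')$ between members of $\mathcal E$ if $x'\in L(y)\setminus\{x\}$. For nonempty $F\subseteq\mathcal E$, let $\operatorname{mr}(F)$ be the least rank of a real $F\times F$ matrix whose diagonal entries are nonzero and whose other nonzero entries lie on arcs. Put
$$
\mathcal K(W)=\Big\{\rho\ge0:\sum_{e\in F}\rho(e)\le\operatorname{mr}(F)\text{ for all }F\Big\},
$$
$$
\overline\Gamma(P,W)=\max_{\rho\in\mathcal K(W)}\mathbb E\log\frac{\rho(X,Y)}{P(X)} .
$$
On the support of $\rho_\succ$ every arc descends in the ranking, so any such matrix is triangular there. Hence $\mathcal R(W)\subseteq\mathcal K(W)$ and $\Gamma\le\overline\Gamma$.

## III. Adaptive zero-error communication with noisy feedback

### A. Achievability

The receiver first decodes in the ordinary way, which gives a guess that is probably right. It then names a set of inputs within which its guess is the only possible explanation of the output. The terminals must become certain that they mean the same set, and the following blocks provide this certainty. We begin with two lemmas.

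**Lemma 1.** *The function $\Gamma(\cdot,W)$ is continuous, and $0\le\Gamma_s(P,W)\le\Gamma(P,W)$. The second inequality is an equality if $s\ge\sigma(W)$. The first is strict if $P$ has full support and $W$ has a disprover.*

*Proof.* Restrict the maximum in $\Gamma$ to mixtures that give weight at least $\eta$ to a uniformly random ranking. This changes it by at most $-\log(1-\eta)$. The restricted maximum is continuous in $P$ because $\log\rho$ is bounded. So $\Gamma$ is a uniform limit of continuous functions.

If $T$ has law $p$, Jensen's inequality gives
$$
-I(T;X,Y)+\mathbb E\log\rho_T=\mathbb E\log\frac{p(T)\rho_T(X,Y)}{P(T|X,Y)}\le\mathbb E\log\sum_tp(t)\rho_t(X,Y).
$$
Hence $\Gamma_s\le\Gamma$.

Conversely, let $\rho=\sum_tq(t)\rho_t$ be a finite mixture of Luce rules, and set $P(t|x,y)=q(t)\rho_t(x,y)/\rho(x,y)$. Then
$$I(T;X,Y)\le\mathbb E\log\frac{P(T|X,Y)}{q(T)}=\mathbb E\log\frac{\rho_T}{\rho},$$
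so the expression in (2) is at least $H(X)+\mathbb E\log\rho$. Rapidly decreasing weights approximate any $\rho_\succ$, so such mixtures are dense in $\mathcal R(W)$ (compare [14]). Since $I(T;Y|X)\le H(Y|X)$, equality follows for $|\mathcal X|\ge3$. With at most two inputs, a mixture of Luce rules is a Luce rule, and a constant $T$ suffices.

Last, a constant $T$ tending to $P$ gives Forney's bound $\mathbb E\log[1/P(L(Y))]$. This is nonnegative, and it is positive in the stated case. ∎

**Lemma 2.** *Fix $T$ as in (2) and $\delta>0$, and let $\kappa=I(T;X,Y)-\mathbb E\log\rho_T(X,Y)$. For large $n$ there are at most $2^{n(\kappa+\delta)}$ sets $D_k\subseteq\mathcal X^n$ and a map $k(\mathbf x,\mathbf y)$, called the key, such that:*

1. *for $(\mathbf X,\mathbf Y)$ i.i.d. $P\times W$, we have $\Pr\{D_{k(\mathbf X,\mathbf Y)}\cap L(\mathbf Y)=\{\mathbf X\}\}\to1$;*
2. *for each $\mathbf x$, the map $k(\mathbf x,\cdot)$ takes at most $2^{n(s+\delta)}$ values.*

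*Proof.* Put $\eta=\delta/4$ and $c=-\mathbb E\log\rho_T$, and use a sufficiently small typicality parameter. Draw $\lceil2^{n(I(T;X,Y)+\eta)}\rceil$ sequences $\mathbf t(j)$ i.i.d. from the law of $T$. Draw a uniformly random map $\chi$ from $\mathcal X^n$ to $\lceil2^{n(c+2\eta)}\rceil$ bins.

A key is a triple $k=(j,\nu,v)$. The set $D_k$ consists of the $\mathbf x$ for which $(\mathbf t(j),\mathbf x)$ has joint type $\nu$ and $\chi(\mathbf x)=v$. There are polynomially many types, so the number of keys is as claimed.

Let $J(\mathbf x)$ be the set of $j$ with $\mathbf t(j)$ jointly typical with $\mathbf x$. Its expected size is at most $2\cdot2^{n(I(T;Y|X)+2\eta)}$. Suppose that $|J(\mathbf x)|\le2^{n(s+3\eta)}$ and that some $(\mathbf t(j),\mathbf x,\mathbf y)$ is jointly typical. Then choose the first such $j$; otherwise choose $j=1$. The first case has probability tending to one, by Markov's inequality and the covering lemma. Complete $j$ to the unique key with $\mathbf x\in D_k$. This gives property 2.

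In the first case, give each $\mathbf x'$ the weight $\prod_it_i(x_i')$, where $\mathbf t=\mathbf t(j)$. All sequences of joint type $\nu$ with $\mathbf t$ have the same weight as $\mathbf x$. Dividing the total weight of $L(\mathbf y)$ by this weight shows that at most
$$\prod_i\rho_{t_i}(x_i,y_i)^{-1}\le2^{n(c+\eta)}$$
of them lie in $L(\mathbf y)$. The probability that another of them shares the bin of $\mathbf x$ is at most $2^{-n\eta}$. So property 1 holds on average, and hence for some choice of the $\mathbf t(j)$ and $\chi$. ∎

**Theorem 1.** *Let $W$ have a disprover. For all $P,P'$ and all $s,s'\ge0$ with $s<I(P',V)$,*
$$
C_{0fa}^{noisy}\ge\min\{\,I(P,W)-s',\ \Gamma_s(P,W)+\Gamma_{s'}(P',V)\,\}.
$$

*Proof.* Let $R>0$ be smaller than the right side. Choose auxiliary variables for the two links, with parameters $\kappa,\kappa'$ as in Lemma 2, and $\delta>0$ such that
$$
R+s'+\delta<I(P,W),\qquad s+\delta<I(P',V), \tag{3}
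$$
$$
R+\kappa+\kappa'+3\delta<H(X)+H(U). \tag{4}
$$
Lemma 2 gives keys $k$ and sets $D_k$ for $W$, and keys $k'$ and sets $D'_{k'}$ for $V$.

The message consists of $B$ parts $m_1,\dots,m_B$, each with $\lfloor2^{nR}\rfloor$ values. The *state* of block $b$ is
$$S_b=(m_b,k_{b-1},k'_{b-1}),$$
where $S_0,k_0,k_0'$ are constants. For each block draw fresh codebooks $c_b(S,m,k')\in\mathcal X^n$ and $c_b'(S,k)\in\mathcal U^n$, with i.i.d. letters from $P$ and $P'$. Each terminal keeps its own copy of every state, key and codeword, and acts on its own copies.

> **Algorithm 1.** In block $b=1,\dots,B$:
>
> 1. The transmitter sends $\mathbf x_b=c_b(S_{b-1},m_b,k'_{b-1})$. The receiver sends $\mathbf u_b=c'_b(S_{b-1},k_{b-1})$.
> 2. The receiver decodes $(m_b,k'_{b-1})$ from $\mathbf y_b$ by joint typicality, considering only keys in the range of $k'(\mathbf u_{b-1},\cdot)$. The transmitter likewise decodes $k_{b-1}$ from $\mathbf z_b$, within the range of $k(\mathbf x_{b-1},\cdot)$. For $b=1$ the keys are known. A failed decoder returns a default value. Both terminals now have copies of $S_b$, and hence of $\mathbf x_b$ and $\mathbf u_b$.
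> 3. The receiver sets $k_b=k(\mathbf x_b,\mathbf y_b)$. The transmitter sets $k_b'=k'(\mathbf u_b,\mathbf z_b)$.
>
> After block $B$:
>
> 4. For every $b<B$, the transmitter checks that $\mathbf x_b\in D_{k_b}$ and $D'_{k'_b}\cap L(\mathbf z_b)=\{\mathbf u_b\}$.
> 5. For every $b<B$, the receiver checks that $\mathbf u_b\in D'_{k'_b}$ and $D_{k_b}\cap L(\mathbf y_b)=\{\mathbf x_b\}$. It also checks that $S_{b-1}$ is the only state which, together with $S_b$, produces $(\mathbf x_b,\mathbf u_b)$.
> 6. The transmitter sends $S_{B-1}$, $S_B$ and the outcome of its checks with a zero-undetected-error code for $W$. The receiver accepts its copy of the message if this word is not erased, the two states match its own, and all checks passed. Otherwise it erases.

*No undetected error.* Suppose that the receiver accepts. Then the copies of $S_B$ and $S_{B-1}$ agree. Assume that the copies of $S_{b+1}$ and $S_b$ agree, so that those of $k_b$ and $k_b'$ do too.

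The word actually sent over $W$ lies in $L(\mathbf y_b)$, and it lies in $D_{k_b}$ by step 4. By step 5 it equals the receiver's copy of $\mathbf x_b$. Symmetrically, the copies of $\mathbf u_b$ agree. The last check in step 5 then forces the copies of $S_{b-1}$ to agree. By downward induction all states agree, so the message is correct. This holds for every choice of codebooks.

*Erasure probability.* Consider the run in which every decoded value is replaced by the true one. The real run coincides with it until the first decoding error. In this run $(S_{b-1},S_b)$ and the candidate keys are independent of $(c_b,c_b')$. So $(\mathbf x_b,\mathbf y_b)$ and $(\mathbf u_b,\mathbf z_b)$ are i.i.d. sequences, independent of the other codewords of block $b$.

By (3), property 2 and the packing lemma, step 2 fails with vanishing probability. By property 1, so do the checks involving $D$ and $D'$.

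There are at most $2^{n(R+\kappa+\kappa'+2\delta)}$ states. A wrong state reproduces $(\mathbf x_b,\mathbf u_b)$ with probability $P^n(\mathbf x_b)P'^n(\mathbf u_b)$, which is at most $2^{-n(H(X)+H(U)-\delta)}$ for typical words. By (4), the last check also fails with vanishing probability.

Since $C_{0u}(W)>0$, step 6 needs $O(n)$ channel uses, with a constant independent of $B$. Letting $n\to\infty$ and then $B\to\infty$ gives the rate $R$. ∎

### B. Converse

The receiver's view of one run cannot be compatible with the transmitter's view of a run that carries a different message. We turn this fact into a Kraft inequality for ranks.

**Theorem 2.** *For every pair $(W,V)$,*
$$
C_{0fa}^{noisy}\le\sup_{P,P'}\ \min\{\,I(P,W),\ \overline\Gamma(P,W)+\overline\Gamma(P',V)\,\}.
$$

*Proof.* Fix a zero-error code. Let $P(x)=\mathbb E\,\#\{i\le N:X_i=x\}/\mathbb EN$, and define $P'$ in the same way. The event $\{N\ge i\}$ and the inputs at time $i$ are determined before the noise at time $i$. Therefore
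$$\mathbb E\sum_{i\le N}\phi(X_i,Y_i)=\mathbb EN\cdot\mathbb E\,\phi(X,Y)$$
for every function $\phi$, and similarly on the backward link.

A *transcript* is a value $\tau=(m,y^\ell,z^\ell)$ of $(M,Y^N,Z^N)$ with positive probability. It determines the inputs. Write $|\tau|=\ell$, $e_i=(x_i,y_i)$ and $d_i=(u_i,z_i)$. Its probability is
$$p(\tau)=|\mathcal M|^{-1}\prod_{i\le\ell}W(y_i|x_i)V(z_i|u_i).$$
Suppose that functions $\omega,\omega'$, positive on the supports of $P\times W$ and $P'\times V$, satisfy
$$
\sum_\tau\prod_{i\le|\tau|}\omega(e_i)\,\omega'(d_i)\le1. \tag{5}
$$
Gibbs' inequality, applied to $p$ and the summands of (5), gives
$$
\frac{\log|\mathcal M|}{\mathbb EN}\le\mathbb E\log\frac{W(Y|X)}{\omega(X,Y)}+\mathbb E\log\frac{V(Z|U)}{\omega'(U,Z)}. \tag{6}
$$

*First bound.* Take $\omega(x,y)=(PW)(y)$ and $\omega'(u,z)=V(z|u)$. The stopped sequences $y^\ell$ are prefix-free, and each determines $m$ and $u^\ell$. So (5) holds, and (6) bounds the rate by $I(P,W)$.

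*Weights for the second bound.* Let $\mu=P\times W$ and let $\rho^*$ attain $\overline\Gamma(P,W)$. It is positive on the support of $\mu$. First-order optimality gives
$$\max_{\rho\in\mathcal K(W)}\ \sum_{e:\mu(e)>0}\mu(e)\rho(e)/\rho^*(e)=1.$$
By linear programming duality there are $\lambda_F\ge0$ with $\sum_F\lambda_F\operatorname{mr}(F)=1$ and
$$\omega(e):=\sum_{F\ni e}\lambda_F\ge\mu(e)/\rho^*(e)\qquad\text{whenever }\mu(e)>0.$$
The first term of (6) is then at most $\overline\Gamma(P,W)$. Construct $\lambda'$ and $\omega'$ for $V$ in the same way. It remains to prove (5).

Draw independent sets $F_1,F_2,\dots$ with probabilities $\lambda_F\operatorname{mr}(F)$. Independently draw $F_1',F_2',\dots$ in the same way from $\lambda'$. Put $r_i=\operatorname{mr}(F_i)\operatorname{mr}(F_i')$. Call $\tau$ *covered* if $e_i\in F_i$ and $d_i\in F_i'$ for all $i\le|\tau|$. We show that every outcome of the draw satisfies
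$$
\sum_{\tau\text{ covered}}\ \prod_{i\le|\tau|}r_i^{-1}\le1. \tag{7}
$$
Taking expectations in (7) gives (5).

*Proof of (7).* Let $A_i,A_i'$ be matrices attaining $\operatorname{mr}(F_i),\operatorname{mr}(F_i')$. Fix $n$ and let
$$G=\bigotimes_{i\le n}\big(A_i\otimes(A_i')^{\mathsf T}\big),\qquad \operatorname{rank}G=\prod_{i\le n}r_i.$$
For a covered $\tau$ of length $\ell\le n$, let $I_\tau$ be the set of indices of $G$ that begin with $(e_i,d_i)_{i\le\ell}$. These sets are disjoint. The block $G[I_\tau,I_\tau]$ is a nonzero multiple of the product of the last $n-\ell$ factors, so its rank is $\prod_{\ell<i\le n}r_i$.

Let $\tilde\tau$ be covered with $\ell\le|\tilde\tau|\le n$, and suppose that $G[I_\tau,I_{\tilde\tau}]\ne0$. Then
$$A_i(e_i,\tilde e_i)\neq0\quad\text{and}\quad A_i'(\tilde d_i,d_i)\ne0\qquad(i\le\ell). \tag{8}$$
In particular $\tilde x_i\in L(y_i)$ and $u_i\in L(\tilde z_i)$.

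Consider the run with message $\tilde m$ in which the receiver sees $y^\ell$ and the transmitter sees $\tilde z^\ell$. Its inputs are $\tilde x^\ell$ and $u^\ell$, so it has positive probability. In this run the receiver stops and outputs $m$. Hence $\tilde m=m$.

If $\tau$ and $\tilde\tau$ agree before time $i\le\ell$, they therefore have the same inputs at time $i$. No arc joins two pairs with the same input, so (8) gives $e_i=\tilde e_i$ and $d_i=\tilde d_i$. By induction they agree through time $\ell$, when the receiver stops. Thus $\tilde\tau=\tau$.

Ordering the covered transcripts by length now exhibits a block triangular submatrix of $G$. Its rank is at least the sum of the ranks of its diagonal blocks, so
$$\sum_{\tau\text{ covered},\,|\tau|\le n}\ \prod_{|\tau|<i\le n}r_i\le\prod_{i\le n}r_i .$$
Divide by the right side and let $n\to\infty$. ∎

### C. Channels for which the bounds meet

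We consider three families of forward channels. Each is defined by the pattern of zeros alone.

- **Ternary:** $|\mathcal X|\le3$, with any output alphabet.
- **Banded:** the alphabets can be ordered so that $L(y)$ is an interval $[l(y),r(y)]$, with $l$ and $r$ nondecreasing. This includes additive integer noise whose support is an interval.
- **Planar:** $|L(y)|\le2$ for all $y$, and the confusability graph is planar.

**Lemma 3.** *If $W$ is ternary, banded or planar, every $\rho\in\mathcal K(W)$ is dominated coordinatewise by a member of $\mathcal R(W)$. Hence $\overline\Gamma(P,W)=\Gamma(P,W)$ for all $P$.*

*Proof.* We use two kinds of rank constraint. If all members of $F$ are joined by arcs in both directions, the all-one matrix gives the *clique inequality* $\sum_F\rho\le1$. If $F$ is a directed cycle of length $k$, the identity minus the cyclic shift gives the *cycle inequality* $\sum_F\rho\le k-1$.

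A set $F\subseteq\mathcal E$ *demands* $x\succ x'$ if $(x,y)\in F$ and $x'\in L(y)\setminus\{x\}$ for some $y$. If these demands contain no cycle, some ranking has $\rho_\succ=1$ on $F$.

*Planar channels.* Replace each edge of the confusability graph by two opposite arcs, and put
$$b_{xx'}=\max\{\rho(x,y):L(y)=\{x,x'\}\}.$$
Then $0\le b\le1$, and $b$ sums to at most $k-1$ on each directed cycle of length $k$. For a planar digraph, these inequalities describe the convex hull of the indicators of acyclic arc sets. This is a theorem of Grötschel, Jünger and Reinelt [20], based on the Lucchesi–Younger theorem. Extending each acyclic set to a ranking gives the required mixture. This case includes all binary-input channels.

*Three inputs.* With an empty maximum read as zero, put
$$a_x=\max\{\rho(x,y):L(y)=\mathcal X\},\qquad b_{xx'}=\max\{\rho(x,y):x,x'\in L(y)\}\quad(x\neq x').$$
Then $a_x\le b_{xx'}$. The clique inequalities give $\sum_xa_x\le1$ and $b_{xx'}+b_{x'x}\le1$. The cycle inequalities show that $b$ sums to at most $2$ around either directed triangle.

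Let $c_x=1-\max_{x'\ne x}b_{x'x}$, so that $a_x\le c_x$. The three maximizing arcs, one entering each input, either contain a 2-cycle or form a directed triangle. Their $b$-values therefore sum to at most $2$, and $\sum_xc_x\ge1$. Hence there is a probability vector $\alpha$ with $a\le\alpha\le c$.

Draw the top input from $\alpha$, and order the other two by a coin whose bias depends on the top input. Independently for each of the three pairs, $\Pr\{x\succ x'\}$ can be given any value in $[\alpha_x,1-\alpha_{x'}]$. Since $\alpha\le c$, this interval meets the nonempty interval $[b_{xx'},1-b_{x'x}]$. Choosing a common point for each pair gives a rule that dominates $\rho$.

*Banded channels.* For members of $\mathcal E$, write $(x,y)<(x',y')$ if $x\le x'$, $y<y'$, and
$$x=x'\quad\text{or}\quad x<l(y')\quad\text{or}\quad r(y)<x'. \tag{9}$$
This relation is transitive. Indeed, let $(x,y)<(x',y')<(x'',y'')$. If $x<l(y')$ then $x<l(y'')$, and if $r(y)<x'$ then $r(y)<x''$. If $x=x'$, condition (9) passes from the second step to the outer pair, because $r(y)\le r(y')$.

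Two incomparable pairs have different inputs, say $x<x'$. Each of $x<l(y')$ and $r(y)<x'$ would force $y<y'$ and make the pairs comparable. So $l(y')\le x<x'\le r(y)$, and the pairs are joined in both directions. Thus $\rho$ sums to at most $1$ on every antichain. By the weighted form of Dilworth's theorem [19, Ch. 14], $\rho$ is a convex combination of indicators of chains, the empty chain included.

It remains to show that the demands of a chain contain no cycle. Suppose they contain one, on inputs $v_1<\dots<v_k$. Let $v_i$ be the smallest of these whose successor on the cycle is smaller than itself. Then $i>1$, and the successor of $v_{i-1}$ is larger than $v_{i-1}$. Since lists are intervals, the chain demands both $v_i\succ v_{i-1}$ and $v_{i-1}\succ v_i$. The two pairs that make these demands violate (9), a contradiction. ∎

Let $\bar V$ be obtained from $V$ by merging outputs that have the same list. We say that $V$ has *product form* if $\bar V(z|u)=\varphi(u)\psi(z)$ on the support of $\bar V$, for positive functions $\varphi,\psi$. In that case $C_{0u}(V)=C(\bar V)$ [6], [8, Proposition II.1]. Every binary-input link has product form [8, Section II]. So do erasure links, noiseless links, and all links without a disprover.

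**Theorem 3.** *Let $W$ have a disprover and be ternary, banded or planar. Let $V$ have product form, and suppose that some $P'$ achieving $C(\bar V)$ satisfies $I(P',V)>\sigma(W)$. Then*
$$
C_{0fa}^{noisy}=\max_P\ \min\{\,I(P,W),\ \Gamma(P,W)+C_{0u}(V)\,\}.
$$

The rate condition reads $C(V)>\sigma(W)$ when $V$ has no disprover. It reads $C(V)>0$ when $W$ has binary input. The theorem therefore covers every pair of binary-input links in the setting of [1].

*Proof.* Let $\rho\in\mathcal K(V)$, and let $\bar\rho(u,\bar z)$ be the maximum of $\rho(u,z)$ over the outputs merged into $\bar z$. The clique inequality gives $\sum_u\bar\rho(u,\bar z)\le1$. By Gibbs' inequality, $\overline\Gamma(\cdot,V)\le I(\cdot,\bar V)\le C_{0u}(V)$. The converse now follows from Theorem 2 and Lemma 3.

For the given $P'$, the posterior of $\bar V$ is proportional to $P'(u)\varphi(u)$ on each list. Constant weights tending to $P'\varphi$ therefore give $\Gamma_0(P',V)\ge I(P',\bar V)=C_{0u}(V)$. Apply Theorem 1 with $s=\sigma(W)$ and $s'=0$, and use Lemma 1. The maximum is attained by continuity. ∎

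**Corollary 1.** *Let $W$ have a disprover, and let $C(V)>\sigma(W)$. If the posterior of some capacity-achieving input belongs to $\mathcal R(W)$, then $C_{0fa}^{noisy}=C(W)$. If $W$ is ternary, banded or planar and $V$ has no disprover, this condition is also necessary.*

*Proof.* A capacity-achieving input gives every reachable output positive probability, so the condition says that $\max_P\Gamma(P,W)=C(W)$. Sufficiency follows from Theorem 1 and Lemma 1, and necessity from Theorem 3. ∎

**Example 1 (typewriter channels).** On $\mathbb Z_q$ with $q\ge3$, let $W(x|x)=1-\epsilon$ and $W(x+1|x)=\epsilon$, where $0<\epsilon\le1/2$. This channel is planar, with $\sigma(W)=h(\epsilon)$. It factorizes only at $\epsilon=1/2$.

For $\rho\in\mathcal R(W)$, the sum $\alpha=\sum_x\rho(x,x)$ is the expected number of $x$ with $x\succ x-1$. It ranges over $[1,q-1]$. Jensen's inequality gives
$$\mathbb E\log\frac{\rho(X,Y)}{P(X)}\le(1-\epsilon)\log\alpha+\epsilon\log(q-\alpha),$$
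with equality for uniform $P$ and rotation-invariant $\rho$. The best choice is $\alpha=\min\{q(1-\epsilon),q-1\}$. For $V$ as in Theorem 3 we obtain
$$
C_{0fa}^{noisy}=\begin{cases}\min\{\log q-h(\epsilon),\ (1-\epsilon)\log(q-1)+C_{0u}(V)\},&\epsilon<1/q,\\ \log q-h(\epsilon),&\epsilon\ge1/q.\end{cases}
$$

Take $q=3$ and $\epsilon=0.05$, so that $C(W)\approx1.299$. With probability $\beta$, let the backward link deliver its input bit marked as reliable. Otherwise let it act as a binary symmetric channel with crossover probability $p\in(0,0.1]$. The capacity is exactly $\min\{C(W),\,0.95+\beta\}$, whatever the value of $p$. At $p=0$ it equals $C(W)$.

### D. The gain from weak feedback

A backward link without a disprover can never make the transmitter certain of anything. It can nevertheless increase the zero-error rate. To show this we need an upper bound on $C_{0u}$ that feedback can violate.

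**Lemma 4.** *Let $W$ and $\tilde W$ have the same inputs. Suppose that for every $x$ and every $\mathcal A\subseteq\mathcal X$,*
$$\Pr\nolimits_W\{L(Y)\cap\mathcal A=\emptyset\mid x\}\le\Pr\nolimits_{\tilde W}\{L(\tilde Y)\cap\mathcal A=\emptyset\mid x\}.$$
*Then $C_{0u}(W)\le C_{0u}(\tilde W)\le C(\tilde W)$.*

*Proof.* Fix a block code and a message, and condition on the lists at all positions except $i$. Let $\mathcal A$ be the set of $i$-th letters of the other messages' codewords that are compatible with these lists. Decoding succeeds exactly when the $i$-th list avoids $\mathcal A$. So replacing $W$ by $\tilde W$ at position $i$ cannot lower the success probability. Do this for each position in turn. ∎

**Example 2.** Consider the channels
$$
W=\begin{pmatrix}\frac12&\frac12&0\\ \frac{1-\eta}2&\eta&\frac{1-\eta}2\\0&\frac12&\frac12\end{pmatrix},\qquad
\tilde W=\begin{pmatrix}\frac12&\frac12&0&0\\ 0.35-\frac\eta2&0.15+\eta&0.35-\frac\eta2&0.15\\0&\frac12&\frac12&0\end{pmatrix}
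$$
for small $\eta>0$. They satisfy the hypothesis of Lemma 4. Every row of $\tilde W$ has divergence less than $0.54$ from $(0.27,0.44,0.27,0.02)$, so $C_{0u}(W)<0.54$.

As $\eta\to0$, the posterior of the uniform input tends to the equal mixture of the rankings $1\succ2\succ3$ and $3\succ2\succ1$. Adding a uniformly random ranking with weight $\eta$ shows that $\Gamma(P,W)\to\log(3/2)>0.58$. So the capacity in Theorem 3 can exceed $C_{0u}(W)$ even when $C_{0u}(V)=0$.

With larger alphabets the gain is unbounded. The construction uses the polynomial test for equality from communication complexity [21].

**Theorem 4.** *For every $V$ with $C(V)>0$ and every $\epsilon>0$, there is a DMC $W$ with*
$$C_{0u}(W)\le\epsilon,\qquad C(W)\ge1/\epsilon,\qquad C_{0fa}^{noisy}\ge C(W)-\epsilon .$$
*If $V$ has a disprover, $W$ can be chosen so that in addition $C_{0fa}^{noisy}=C(W)$.*

*Proof.* Let $P'$ be uniform, so that $I(P',V)>0$. Choose $\gamma>0$ with $3\gamma<\min\{\epsilon,I(P',V)\}$. If $V$ has a disprover, require also $3\gamma<\Gamma_0(P',V)$, which Lemma 1 permits. Choose an integer $k\ge2$ with $k\gamma>1/\epsilon$. Then choose a prime $q>k^2$ so large that $\theta=\gamma/\log q$ satisfies $\theta<1$ and $h(\theta)<\gamma$.

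The inputs are the $q^k$ polynomials over $\mathbb F_q$ of degree less than $k$. The outputs are an erasure, whose list is $\mathcal X$, and the pairs $(x,j)\in\mathcal X\times\mathbb F_q$, with
$$L(x,j)=\{x\}\cup\{x':x'(j)\ne x(j)\}.$$
On input $x$, let $W_0$ output $(x,j)$ for a uniform $j$ with probability $\theta$, and an erasure otherwise. Let $W_1(\cdot|x)$ be uniform on the outputs whose list contains $x$. For $\eta>0$, the channel $W=(1-\eta)W_0+\eta W_1$ has exactly the stated lists, and it has a disprover. By translation symmetry, the uniform input $P$ achieves $C(W)$. As $\eta\to0$,
$$C(W)\to k\gamma,\qquad\sigma(W)\to h(\theta)+\gamma<2\gamma .$$

Distinct polynomials agree at fewer than $k$ points. So a given $x'\ne x$ is missing from the list with probability at most $p=\theta k/q+\eta$. Apply Lemma 4 with the erasure channel that delivers its input with probability $p$. This gives $C_{0u}(W)\le pk\log q$, which tends to $\gamma k^2/q<\epsilon$ as $\eta\to0$.

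Now draw $(j,v)$ uniformly from $\mathbb F_q^2$. Rank the polynomials with $x(j)=v$ above the others, and order each group uniformly at random. The overall top input is uniform, so $\rho\ge q^{-k}$ throughout $\mathcal E$. If the draw is $(j,x(j))$, then $x$ is the top of $L(x,j)$, so $\rho(x,(x,j))\ge q^{-2}$. Therefore
$$\Gamma(P,W)\ge(1-\eta)(k-2)\gamma .$$
For small $\eta$ this exceeds $C(W)-3\gamma$. Theorem 1 with $s=\sigma(W)$ and $s'=0$ gives
$$C_{0fa}^{noisy}\ge\min\{C(W),\ C(W)-3\gamma+\Gamma_0(P',V)\},$$
which proves both claims. ∎

## IV. Conclusion

Zero-error communication with noisy feedback faces two separate limits. The message must reach the receiver, and only the forward link can carry it. The message must also be verified, and both links contribute to that. Under the hypotheses of Theorem 3 these contributions add, and the forward link's share is the best fit of a random ranking to its posterior.

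Two cases remain open. One is slow feedback, where Theorem 1 gives achievable rates but we have no matching converse. The other is general zero patterns on the two links.

Some restriction on $W$ in Theorem 3 is necessary. On $\mathbb Z_5$, let the channel move its input to each neighbor with probability $\epsilon/2$. Every ranking rule has $\sum_x\rho(x,x)\le2$, so $\Gamma(P,W)\le1-\epsilon+\epsilon\log5$. Yet $C_{0u}(W)\to\frac12\log5>1$ as $\epsilon\to0$ [7], [8]. A formula for all channels would thus have to account for the Shannon capacity of graphs.
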